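# When the Tail Matters: On the Efficiency of Kriging with Products of Matérn and Confluent Hypergeometric Covariance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-domain theory for isotropic models says that the range and tail of a covariance function do not affect the asymptotic efficiency of kriging. We show that this principle fails for the product covariances used in computer experiments. We consider exact observations of a mean-zero Gaussian field on a cube, with integrated squared error loss. Each factor of the true and working covariances is Matérn or Confluent Hypergeometric (CH), and all smoothness parameters are correctly specified.

Suppose that the range or tail is wrong for an input that is smoother than the roughest one. Then kriging is inefficient, by a factor bounded away from one, on every sequence of non-adaptive designs that attains the optimal error rate. This remains true when the parameters are estimated within a compact set of such wrong models.

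For independent uniform sites and a fixed working model, this is the only obstruction to efficiency. If at least two inputs are roughest, we find the limiting inefficiency and show that it grows at least exponentially in the number of smoother inputs sharing the same error. If all inputs are equally smooth, the relative loss is asymptotic to an explicit constant divided by the logarithm of the sample size.

## 1 Introduction

Kriging predicts a random field from finitely many observations, using a covariance function that is rarely known. Stein (1988, 1993, 1999) showed that many errors in this function do no harm in the limit. Under regularity conditions, if the sites fill a bounded domain and the ratio of the working and true spectral densities tends to a positive constant, the working predictor is asymptotically as good as the optimal one. This is a principal argument for the Matérn class, which controls the behavior at the origin but always has an exponential tail.

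Ma and Bhadra (2023) mixed the Matérn class over its range and obtained the CH class, which has a smoothness parameter $\nu$ and a polynomial tail of order $h^{-2\alpha}$. Their Theorems 6 and 7 confirm that, for isotropic models, the tail is asymptotically irrelevant to interpolation. They also proposed products of CH covariances for computer experiments, where product forms are standard (Sacks et al., 1989) and smoothness may differ between inputs. In the simulations of their Section S.6.2, Matérn products predicted CH products poorly. Can the tail have a lasting effect on interpolation?

Existing theory does not decide this. For products, the ratio of spectral densities has no limit at infinity, because one coordinate of the frequency can remain bounded. Kirchner and Bolin (2022) characterized efficiency that is uniform over all linear predictands and observation schemes. Their compactness condition fails whenever any factor is wrong, but this does not determine the error in predicting the field itself. Ying (1993) and Loh (2005) showed, for two Matérn products, that the ranges can be estimated from complete grids. Yet on such grids wrong ranges are harmless (Remark 2). The recent general theory of Castruccio (2026) concerns estimation and excludes separable models.

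For random sites, Sollich (2002) derived heuristic error formulas for misspecified Gaussian processes. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) proved formulas of this kind under concentration assumptions on the eigenfunctions. We make no such assumptions.

In this paper we answer the question for products of Matérn and CH factors with correct smoothness parameters. The main result, Theorem 1, says that no design is both rate-optimal and robust to a wrong range or tail in a smoother input. Its proof is algebraic. The functions that vanish on a design form a space invariant under multiplication. Efficiency would make this space nearly invariant under the operator that compares the two covariances. The two invariances together force its codimension to exceed the number of observations. Theorems 2–4 then characterize efficiency at independent uniform sites, and evaluate the loss when at least two inputs are roughest.

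Section 2 describes the models, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Supplementary Material.

## 2 Products of CH and Matérn Covariances

For $\nu>0$, let $\mathcal C_\nu$ consist of the covariances $C(h)=(2\pi)^{-1}\int e^{i\omega h}F(\omega)\,d\omega$ on the line with
$$F(\omega)=E\,(U+\omega^2)^{-\nu-1/2},\tag{1}$$
where $U$ is of one of two kinds:

- $U=2\nu/\phi^2$ is constant. This gives the Matérn covariance with range $\phi$.
- $U$ is gamma distributed with shape $\nu+\alpha$ and scale $4\nu/\beta^2$. This gives the CH covariance with tail parameter $\alpha>0$ and scale $\beta>0$.

Formula (1) fixes the variance, which affects neither the predictors nor their relative errors. We index $\mathcal C_\nu$ by $(1/\alpha,EU)\in[0,\infty)\times(0,\infty)$, with $1/\alpha=0$ for the Matérn class. The long-memory case $\alpha\le1/2$ is included.

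Let $Z$ be a mean-zero Gaussian field on $\mathcal D=[0,1]^d$, $d\ge2$, with covariance $\prod_iC_i^0(s_i-t_i)$. A *working model* $\theta$ is a covariance $\prod_iC_i(s_i-t_i)$. Throughout, $C_i^0$ and $C_i$ belong to the same class $\mathcal C_{\nu_i}$. Order the inputs so that
$$\nu:=\nu_1=\dots=\nu_r<\nu_{r+1}\le\dots\le\nu_d .$$
We call the first $r$ inputs *rough* and the other $q=d-r$ inputs *smooth*, and write $s=(x,y)$ accordingly. Put $p=2\nu+1$ and $\gamma=1/p$.

A design $X\subset\mathcal D$ is a set of $n$ sites chosen without looking at $Z$. Let $\hat Z_\theta$ and $\hat Z_0$ be the kriging predictors from $Z|_X$ under the working and true models. Define
$$e(\theta,X)=E\int_{\mathcal D}(Z-\hat Z_\theta)^2,\qquad e_0(X)=E\int_{\mathcal D}(Z-\hat Z_0)^2 .$$
The smallest possible order of $e_0(X)$ is
$$\varepsilon_n=n^{-2\nu}(\log n)^{p(r-1)} .$$
Rates of this type are classical (Ritter, 2000), and this one also follows from Lemmas 2 and 4.

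For a kernel $k$, let $H$ be its reproducing kernel Hilbert space, $\psi(s)=k(\cdot,s)$, and $T=\int\psi(s)\psi(s)^*ds$. Thus $\langle f,Tf\rangle=\int|f|^2$. Unless stated otherwise, $k$ is the working kernel. The true covariance is then $\langle\psi(s),\Sigma\psi(t)\rangle$ for a bounded, boundedly invertible operator $\Sigma$ on $H$. Subscripts $i$, $x$ and $y$ refer to one input, the rough block and the smooth block. For example, $\Sigma=\bigotimes_i\Sigma_i=\Sigma_x\otimes\Sigma_y$. We write $B_i=\Sigma_i-I$.

## 3 Theoretical Properties of Kriging with Product Covariances

### 3.1 Arbitrary Designs

**Theorem 1 (Inefficiency on every rate-optimal design).** *Let $\Theta$ be a compact set of working models, each of which has $C_j\ne C_j^0$ for some smooth input $j$. For every $A>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $X$ is any design with $e_0(X)\le A\varepsilon_n$, and $\hat\theta$ is any estimator based on $Z|_X$ with values in $\Theta$, then*
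$$E\int_{\mathcal D}(Z-\hat Z_{\hat\theta})^2\ge(1+c)\,e_0(X).$$

The condition on the design disappears when the best attainable errors are compared.

**Corollary 1.** *Suppose that some smooth input has a CH factor with $\alpha<\infty$. Let $\Theta$ be the Matérn products with the correct smoothness parameters and with ranges in a compact subset of $(0,\infty)^d$. Then*
$$\liminf_{n\to\infty}\ \frac{\inf_X\inf_{\hat\theta}E\int_{\mathcal D}(Z-\hat Z_{\hat\theta})^2}{\inf_Xe_0(X)}>1 .$$

Thus neither optimizing the design nor estimating the ranges allows these Matérn products to match the CH product.

*Remark 1.* Theorem 1 assumes no separation, uniformity or randomness of the sites. It covers Latin hypercubes, lattices and sparse grids whenever they attain the optimal rate.

*Remark 2.* The rate condition cannot be dropped. On complete grids whose mesh tends to zero in every input, $e(\theta,X)/e_0(X)\to1$ for each working model. The proof follows that of Corollary 1.

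### 3.2 Random Designs

Now let the sites be independent and uniform on $\mathcal D$. Fix a working model and put
$$\rho_n=E\,e(\theta,X)\,/\,E\,e_0(X).$$

**Theorem 2 (Characterization of efficiency).** *If $C_j=C_j^0$ for every smooth input $j$, then $\rho_n\to1$. Otherwise $\liminf\rho_n>1$.*

For a rough input, only the smoothness must be right. For a smooth input, the whole correlation function must be right.

The next result evaluates the loss. In its statement, $\psi$ refers to the smooth block and $c_\gamma=\sin(\pi\gamma)/\pi$.

**Theorem 3 (Limiting inefficiency).** *Let $r\ge2$ and $q\ge1$. There is a unique continuous $S>0$ on $[0,1]^q$ such that*
$$S(y)=\langle\psi(y),T_S^{\gamma-1}\psi(y)\rangle,\qquad T_S=\int\frac{\psi(y)\psi(y)^*}{S(y)}\,dy .\tag{2}$$
*Let $S_0$ be the corresponding function for the true smooth block. With $\tilde\psi=\psi/\sqrt S$, define*
$$b(y)=c_\gamma\int_0^\infty\|\Sigma_y^{1/2}(T_S+t)^{-1}\tilde\psi(y)\|^2\,t^{\gamma}dt,$$
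$$\mathcal K(y,y')=c_\gamma\int_0^\infty\langle\tilde\psi(y),(T_S+t)^{-1}\tilde\psi(y')\rangle^2\,t^{\gamma-1}dt .$$

*(a) Regarding $\mathcal K$ as an integral operator, we have*
$$\rho_n\to\rho:=\int S\,(I-\mathcal K)^{-1}b\Big/\int S_0 .$$

*(b) Suppose that all smooth inputs have the same true factor and the same wrong working factor. Write $\rho^{(q)}$ for the limit with $q$ such inputs. Then $\rho^{(1)}>1$ and $\rho^{(q)}\ge(\rho^{(1)})^q$.*

Equation (2) is a variant of the equation for Lewis weights, and we solve it by the contraction argument of Cohen and Peng (2015).

### 3.3 Equally Smooth Inputs

When $r=d$, Theorem 2 gives efficiency, but the convergence is slow. For $t>0$ let $Q_{i,t}=T_i(T_i+t)^{-1}$, and define
$$D_i=\int_0^\infty\operatorname{tr}\big\{B_iQ_{i,t}(I+B_iQ_{i,t})^{-1}B_i\,Q_{i,t}(I-Q_{i,t})\big\}\,t^{\gamma-1}dt .\tag{3}$$
This number depends only on the one-dimensional covariances $C_i$ and $C_i^0$.

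**Theorem 4 (Logarithmic loss).** *Let $r=d\ge2$, and let the sites be independent and uniform. Each $D_i$ is finite and nonnegative, and vanishes only if $C_i=C_i^0$. Moreover,*
$$\lim_{n\to\infty}(\rho_n-1)\log n=(d-1)\,p\sin(\pi/p)\sum_{i=1}^dD_i .$$

*Remark 3.* To halve this relative loss one must, asymptotically, square the sample size. This agrees qualitatively with the product simulations of Ma and Bhadra (2023). We make no claim about the accuracy of the limit at their sample sizes.

## 4 Concluding Remarks

For product covariances, the tail affects interpolation on a fixed domain. In a smoother input the effect persists on every rate-optimal design. With equal smoothness and uniform random sites it decays only like $1/\log n$. This gives a reason to go beyond the Matérn class that does not rely on extrapolation.

The constant in Theorem 1 is not explicit, and we have not identified the limit of $\rho_n$ for a wrong smooth factor when $r=1$. In Theorem 3(b), $n$ tends to infinity with $q$ fixed. Measurement error, wrong smoothness parameters, noncompact parameter sets and adaptive designs are not treated.

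# Supplementary Material

We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_k$ for Schatten norms, and $\preceq$ for the operator order. Constants, including positive exponents denoted by $c$, may change between occurrences. They never depend on $n$ or on the design. The proof of Theorem 1 uses only Lemmas 1 and 2.

## S.1 Ancillary Results

### S.1.1 Deterministic estimates

In Lemma 1 we consider a single input, drop its subscript, and let $p=2\nu_i+1$.

**Lemma 1.**

*(a) The space $H$ is the Sobolev space $H^{p/2}(0,1)$ with an equivalent norm. The operator $\Sigma$ is bounded and boundedly invertible, and $B=\Sigma-I$ is trace class. The ratio of the norms of two models tends uniformly to one as their parameters approach a common value.*

*(b) Suppose $C\ne C^0$. There are infinitely many pairwise disjoint finite sets of eigenvalues of $\Sigma$, all different from 1, with the following property. For each set, some complex combination of the corresponding eigenvectors is smooth on $(0,1)$ and has no zero in $[1/4,3/4]$.*

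*(c) With $G_\tau=\tau(T+\tau)^{-1}$, we have $\|G_\tau^{1/2}B\|\lesssim\tau^c$.*

*Proof.* (a) We have $(1+\omega^2)^{-p/2}\lesssim F\le|\omega|^{-p}$, and $\int F$ is a multiple of $EU^{-(p-1)/2}<\infty$. If $\mu$ is supported in $[0,1]$, then $\sup_{|\omega|\le1}|\hat\mu|\lesssim\|\mu\|_{H^{-p/2}}$. Hence $\int|\hat\mu|^2F\asymp\|\mu\|^2_{H^{-p/2}}$ for every member of the class.

This identifies $H$ and bounds $\Sigma^{\pm1}$. It also shows that each $f\in H$ equals $C*\mu$ on $[0,1]$ for such a distribution $\mu$, and that $\Sigma f=C^0*\mu$.

Next, $F(\omega)=|\omega|^{-p}\Psi(\omega^{-2})$, where $\Psi(v)=E(1+Uv)^{-p/2}$ is smooth on $[0,\infty)$. In particular $F^0-F=O(|\omega|^{-p-2})$. With $e_\omega(s)=e^{i\omega s}$,
$$B=\frac1{2\pi}\int(F^0-F)(\omega)\,e_\omega e_\omega^*\,d\omega,\qquad\|e_\omega\|^2\lesssim(1+|\omega|)^p .$$
The integral converges in trace norm. The same formula compares any two models. Scheffé's lemma and the locally uniform tail bound then give the continuity.

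(b) Cutting a spectral density off near $\omega=0$ changes its action on $\mu$ by a smooth function. We use two facts from Hörmander (1985, §18.1): pseudodifferential operators do not enlarge singular supports, and elliptic ones preserve them.

If $f=C*\mu$ has eigenvalue $\lambda\ne1$, then $(C^0-\lambda C)*\mu=0$ on $(0,1)$. The symbol $F^0-\lambda F$ is elliptic, so $\mu$, and hence $f$, is smooth on $(0,1)$.

Two different members of $\mathcal C_\nu$ differ in $EU$ or in $EU^2$. Thus $F^0-F$ is elliptic, of order $-p-2$ or $-p-4$. Therefore $B\psi(y)=(C^0-C)*\delta_y$ is not smooth at $y\in(0,1)$. On the other hand,
$$B\psi(y)=\sum_a(\lambda_a-1)f_a(y)f_a$$
in an orthonormal eigenbasis. So for each $y\in(0,1)$, infinitely many eigenvalues have an eigenvector that does not vanish at $y$.

Exclude 1 and any finite set of eigenvalues. By compactness, finitely many of the remaining eigenvectors have no common zero in $[1/4,3/4]$. Their complex combinations that vanish at a given $y$ form a real subspace of codimension two, depending smoothly on $y$. The union of these subspaces has measure zero, so some combination has no zero in the interval. Repeat the construction.

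(c) Let $f$ be the image of a unit vector under $B$. The decay of $F^0-F$ gives $\|f\|_{H^{p/2+1}(0,1)}\lesssim1$. Write $f=C*\mu$. We use a variational difference argument in the manner of Savaré (1998).

For $0\le a\le\epsilon\le1/2$, let $\mu_a$ be the image of $\mu$ under $s\mapsto(1-\epsilon)s+a$. Since $F$ decreases in $|\omega|$, we have $\|C*\mu_a\|^2\le\|f\|^2/(1-\epsilon)$. The extra derivative of $f$ gives $|\mu_a(f)-\mu(f)|\lesssim\epsilon$. Since $\mu(f)=\|f\|^2$, expanding the square yields $\|C*\mu_a-f\|^2\lesssim\epsilon$.

Average $\mu_a$ over $a$ with a smooth density of width $\epsilon$. The result is a function $g$ on $[0,1]$ with $\int g^2\lesssim\epsilon^{-p}$. Hence
$$\langle f,G_\tau f\rangle=\min_{g}\Big\{\|f-C*g\|^2+\tau\int g^2\Big\}\lesssim\epsilon+\tau\epsilon^{-p}.$$
For small $\tau$, take $\epsilon=\tau^{1/(p+1)}$. ∎

Put $p_i=2\nu_i+1$. Call a continuous kernel *regular* if its Hilbert space is $w\cdot\bigotimes_iH^{p_i/2}(0,1)$, with an equivalent norm, for some continuous $w>0$. All our product kernels are regular. Define
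$$\ell_\tau(s)=\langle\psi(s),(T+\tau)^{-1}\psi(s)\rangle=\sup_f\frac{|f(s)|^2}{\langle f,(T+\tau)f\rangle},$$
$$N_r(\tau)=\frac{\gamma\,\tau^{-\gamma}}{\sin\pi\gamma}\,\frac{\{\gamma\log(1/\tau)/\pi\}^{r-1}}{(r-1)!}.$$
The next lemma also applies to any block of inputs, with that block's values of $r$ and $\gamma$. Inequality (S.1) is a standard hyperbolic cross inequality; see Dũng et al. (2018).

**Lemma 2.** *For a regular kernel, the $k$th eigenvalue of $T$ is of order $\varepsilon_k/k$ as $k\to\infty$. For $\tau\le1/2$ we have $\ell_\tau(s)\asymp N_r(\tau)$ uniformly in $s$, and for each integer $k\ge1$,*
$$\int|f|^{2k}\lesssim\tau^{-\gamma(k-1)}\langle f,(T+\tau)f\rangle^k.\tag{S.1}$$
*For a working model, as $\tau\to0$,*
$$\|(\Sigma_x\otimes I-I)\,1_{\{T>\tau\}}\|_2^2=o\{N_r(\tau)\}.\tag{S.2}$$

*Proof.* The weight $w$ affects only constants. The eigenvalues are comparable to the products $\prod_ik_i^{-p_i}$, of which about $N_r(\tau)$, up to constants, exceed $\tau$.

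Extend functions to a torus by an operator that is bounded both in $L^2$ and in the Sobolev norm. On the torus, the supremum defining $\ell_\tau$ is comparable to
$$\sum_{m\in\mathbb Z^d}\Big\{1+\tau\prod_i(1+|m_i|)^{p_i}\Big\}^{-1}\asymp N_r(\tau).$$
Extension and restriction give the two bounds on $\ell_\tau$.

For (S.1), apply the embedding $H^{(1-1/k)/2}\subset L^{2k}$ in each variable, using Minkowski's inequality. Then use $M^{1-1/k}\le\tau^{-\gamma(1-1/k)}(1+\tau M^p)$ with $M=\prod_i(1+|m_i|)$.

For (S.2), it suffices by telescoping to treat $B_i$ for one rough input. If $e_k$ are the unit eigenvectors of $T_i$, then $\|B_ie_k\|\to0$ by compactness. For fixed $K$, only $o\{N_r(\tau)\}$ of the product eigenvectors with eigenvalue above $\tau$ have $k_i\le K$. ∎

**Lemma 3.** *For a product of $r\ge1$ members of $\mathcal C_\nu$ and $\tau\le1/2$,*
$$\int|\ell_\tau-N_r(\tau)|\lesssim N_r(\tau)/\log(1/\tau).$$

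*Proof.* Let $r=1$ and $h=\tau^\gamma$. We have
$$\ell_\tau(s)=\min_{g\in L^2(0,1)}\Big\{\int g^2+\tau^{-1}\Big\|\psi(s)-\int g\psi\Big\|^2\Big\}.$$
After translating $s$ to the origin, the expression in braces equals
$$\frac1{2\pi}\int\frac F{F+\tau}+\frac1{2\pi}\int\Big|\hat g-\frac F{F+\tau}\Big|^2\Big(1+\frac F\tau\Big).$$
The first term is $N_1(\tau)+O(1)$.

Choose a smooth even cutoff $\varphi$ equal to one on $[-1,1]$, and take
$$\hat g=1-\{1-\varphi(h^{1/2}\omega)\}\,\tau/(F+\tau).$$
The second term is then $O(h^{-1/2})$. For every $j\ge2$ we have $\int|\hat g^{(j)}|\lesssim h^{(j-1)/2}$, so $|g(v)|\lesssim h^{(j-1)/2}|v|^{-j}$. Truncating $g$ to $|v|\le h^{1/4}$ therefore costs less than any power of $h$.

This treats $s\in[h^{1/4},1-h^{1/4}]$. Elsewhere $\ell_\tau\lesssim1/h$. Thus $\int|\ell_\tau-N_1(\tau)|\lesssim\tau^{-3\gamma/4}$ for $\tau\le1$, while $\ell_\tau\lesssim1/\tau$ for $\tau\ge1$.

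Now integrate $\int\ell_t=\sum_k\lambda_k/(\lambda_k+t)$ against $t^{\gamma-1}dt$ over $(\tau,\infty)$. Since $\lambda_k\asymp k^{-p}$, this gives
$$\sum_{\lambda_k\ge\tau}\lambda_k^\gamma=(\gamma/\pi)\log(1/\tau)+O(1).$$

For $r\ge2$, let $(\lambda',\phi')$ run over the $L^2$-normalized eigenpairs of the product that omits input $i$. Convolution in the variable $\log(1/\lambda)$ gives
$$\sum_{\lambda'\ge\tau}\lambda'^{\gamma}=\frac{\{\gamma\log(1/\tau)/\pi\}^{r-1}}{(r-1)!}+O\{\log^{r-2}(1/\tau)\}.$$
Insert the one-dimensional estimate into $\ell_\tau(s)=\sum\phi'^2\,\ell^{(i)}_{\tau/\lambda'}(s_i)$. The total $L^1$ error is at most a constant times
$$\sum\min\{(\lambda'/\tau)^{3\gamma/4},\lambda'/\tau\}\lesssim\tau^{-\gamma}\log^{r-2}(1/\tau).$$
Up to this error, $\ell_\tau$ has integral $N_r(\tau)$ and does not depend on $s_i$. This holds for each $i$, so averaging over the inputs in turn proves the lemma. ∎

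### S.1.2 Estimates for random sites

Fix a regular kernel. For large $n$ define
$$L=\log n,\qquad N_r(\kappa)=n,\qquad\sigma=n\kappa\asymp\varepsilon_n,$$
$$a_s=\psi(s)/\sqrt\sigma,\qquad\bar T=T/\kappa=n\int a_sa_s^*\,ds,\qquad G=(I+\bar T)^{-1},\qquad Q=I-G .$$
Lemma 2 gives $\langle a_s,Ga_s\rangle\lesssim1$ and $\operatorname{tr}Q\lesssim n$.

Take $n'\in[n/2,n]$ independent uniform sites, with vectors $a_1,\dots,a_{n'}$. For $\eta,u\in[0,1]$ put
$$R=R_{\eta,u}=\Big(I+u\bar T+\eta^{-1}\sum_ia_ia_i^*\Big)^{-1},\qquad\chi_j(s)=\langle a_s,R(\bar TR)^ja_s\rangle .$$
The case $\eta=0$ is defined as a limit. Thus $R_{0,0}$ projects onto the functions that vanish at the sites, and $\sigma\chi_0$ is then the kriging variance.

We use the noncommutative Rosenthal inequality (Junge and Xu, 2003). For independent centered operators $Y_i$,
$$E\Big\|\sum Y_i\Big\|_{2k}^{2k}\lesssim_k\operatorname{tr}\Big(\sum EY_iY_i^*\Big)^k+\operatorname{tr}\Big(\sum EY_i^*Y_i\Big)^k+\sum E\|Y_i\|_{2k}^{2k}.\tag{S.3}$$
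If $\Phi$ has $n$ independent rows distributed as $\xi$, multiplying the rows by random signs and applying (S.3) gives
$$E\|\Phi\|_{2k}^{2k}\lesssim nE\|\xi\|^{2k}+\operatorname{tr}(nE\xi\xi^*)^k.\tag{S.4}$$

**Lemma 4.** *For all integers $j\ge0$ and $k\ge1$, $E\int\chi_j^k\lesssim1$ uniformly in $\eta$ and $u$. In particular $E\operatorname{tr}(\bar TR)^{j+1}\lesssim n$.*

*Proof.* For $t\ge1$ let
$$W=(\bar T+t)^{-1/2}\Big\{\bar T-\frac n{n'}\sum a_ia_i^*\Big\}(\bar T+t)^{-1/2}.$$
Since $\ell_{t\kappa}/n\lesssim t^{-\gamma}$, (S.3) gives $E\|W\|_{2k}^{2k}\lesssim nt^{-\gamma k}$. The inequality $I+\bar T\preceq4t(I+\sum a_ia_i^*)$ holds on a subspace whose codimension is the number of eigenvalues of $W$ above $1/2$.

Hence the expected number of eigenvalues of $\tilde R=G^{-1/2}RG^{-1/2}$ above $4t$ is $O(nt^{-A})$ for every $A$. The positive operator $Y=\tilde R(Q\tilde R)^j$ has at most $j+1$ times as many eigenvalues above $(4t)^{j+1}$. So $E\operatorname{tr}(QY^k)\lesssim n$.

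Finally, $\chi_j(s)$ is the quadratic form of $Y$ at the bounded vector $G^{1/2}a_s$. Jensen's inequality gives $\int\chi_j^k\lesssim n^{-1}\operatorname{tr}(QY^k)$. ∎

With $n$ sites, let $R_-$ omit the last one, and let $a$ be that site's vector. Put
$$v=R_-a,\qquad\zeta=(\eta+\langle a,v\rangle)^{-1}.$$
For $\eta>0$ we then have the usual leave-one-out identities (Bai and Silverstein, 2010):
$$R=R_--\zeta vv^*,\qquad\eta^{-1}aa^*R=\zeta av^*.\tag{S.5}$$

**Lemma 5.**

*(a) $E\operatorname{tr}\{(I+\bar T)(R_{\eta,u}-R_{0,u})\}\lesssim n\eta^c$.*

*(b) If $r\ge2$, $u=0$ and $\eta=L^{-K}$ with $K$ fixed, then every moment of $\zeta$ is bounded.*

*Proof.* For $\tau\le1$ let $\xi_s=(T+\tau\kappa)^{-1/2}\psi(s)$. Then $E\xi\xi^*\preceq I$ and $\|\xi_s\|^2\asymp M:=N_r(\tau\kappa)\gtrsim n\tau^{-\gamma}$. By (S.1), independent copies satisfy
$$E\langle\xi,\xi'\rangle^{2k}\lesssim M^{2k-1}L^{-(r-1)(k-1)}.$$

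Let $O$ be the off-diagonal part of the Gram matrix of the $\xi_i$. By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), its Schatten moments are bounded by a constant times those of $(\langle\xi_i,\xi'_j\rangle)$, where the $\xi'_j$ come from an independent sample. Apply (S.4) to this matrix conditionally on the $\xi'_j$, and then to the matrix with rows $\xi'_j$. Together with the scalar Rosenthal inequality, this yields
$$E\|O/M\|_{2k}^{2k}\lesssim n\big\{(n/M)^k+(n/M)L^{-(r-1)(k-1)}\big\}.$$

Let $\Gamma$ be the Gram matrix of the vectors $(I+u\bar T)^{-1/2}a_i$. It dominates $\tau/n$ times the Gram matrix of the $\xi_i$, and $\tau M/n\gtrsim\tau^{1-\gamma}$. Hence the expected number of its eigenvalues below $t$ is $O(nt^c)$. If $r\ge2$, this number is also $O\{n(t^A+L^{-A})\}$ for every $A$.

For (b), $\zeta$ is a diagonal entry of $(\eta+\Gamma)^{-1}$. So $E\zeta^k\le n^{-1}E\operatorname{tr}(\eta+\Gamma)^{-k}\lesssim1$.

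For (a), the difference $\Delta=R_{\eta,u}-R_{0,u}$ satisfies $0\preceq\Delta\preceq R_{\eta,u}$ and
$$E\operatorname{tr}\Delta\le E\operatorname{tr}\eta(\eta+\Gamma)^{-1}\lesssim n\eta^c .$$
The projection $P=1_{\{\bar T>t\}}$ has rank $O(nt^{-\gamma})$ for $t\ge1$. By the Cauchy–Schwarz inequality and Lemma 4,
$$E\operatorname{tr}(P\bar TR_{\eta,u})\lesssim nt^{-\gamma/2}.\tag{S.6}$$
Thus $E\operatorname{tr}(\bar T\Delta)\lesssim nt\eta^c+nt^{-\gamma/2}$. Take $t=\eta^{-c/2}$. ∎

For $u=0$, the next lemma gives the value predicted by the learning-curve heuristic (Sollich, 2002). We need it with weights and with a rate.

**Lemma 6.** *Let $r\ge2$, and suppose that*
$$\delta_n:=L^{-1}+\sup_{1/2\le t\le2}\int|t^\gamma\ell_{t\kappa}/n-1|\to0 .$$
*There is a function $g(u)=1-(p-1)u+O(u^2)$ such that, with $n$ or $n-1$ sites,*
$$E\int|\chi_0-g(u)|\lesssim\delta_n^c$$
*uniformly over $0\le\eta\le\delta_n$ and sufficiently small $u\ge0$.*

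*Proof.* We first treat a general small $\eta>0$, with $\chi_j$ computed from $R_-$. Call a quantity *negligible* if it is $O\{\eta^{-C}(\delta_n^c+\eta^A)\}$ for every $A$, with $C$ and $c$ independent of $A$.

*Concentration.* By (S.1), $\int\langle f,a_s\rangle^4ds\lesssim(nL)^{-1}\langle f,(I+\bar T)f\rangle^2$. The Efron–Stein inequality, (S.5) and Lemma 4 give
$$\int\operatorname{Var}\chi_0(s)\,ds\lesssim\eta^{-2}L^{-1}.$$
Define $w(s)=\{\eta+\min(E\chi_0(s),1/\eta)\}^{-1}\in[\eta/2,1/\eta]$. By the variance bound and Lemma 4, both $E\int|\eta+\chi_0-1/w|$ and $E(\zeta-w)^2$ are negligible. In the latter, $w$ is evaluated at the last site.

*An approximate equation for $w$.* Let $G_w=(I+u\bar T+n\int w\,a_sa_s^*)^{-1}$ and $g_w(s,s')=\langle a_s,G_wa_{s'}\rangle$. The resolvent identity and (S.5) give
$$G_w-ER_-=nE\{(\zeta-w)G_wav^*\}-G_w(I+u\bar T)E(\zeta vv^*).$$
Take quadratic forms at $a_s$ and integrate their absolute values. We use $G_w\preceq2G/\eta$ and
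$$n\int|\langle f,a_s\rangle\langle f',a_s\rangle|\,ds\le\|\bar T^{1/2}f\|\,\|\bar T^{1/2}f'\|.$$
The two terms are then $O[\eta^{-1}\{E(\zeta-w)^2\}^{1/2}]$ and $O(\eta^{-2}/n)$. Hence
$$\int\big|w(s)\{\eta+g_w(s,s)\}-1\big|\,ds\quad\text{is negligible.}\tag{S.7}$$

*A constant approximate solution.* Let $t=t(u,\eta)$ be the smooth solution near 1 of
$$1/t=u+(\eta+t^{1-\gamma})^{-1},$$
and put $w_*=(\eta+t^{1-\gamma})^{-1}$. Then $g_{w_*}(s,s)=t\ell_{t\kappa}(s)/n$, so $w_*$ also satisfies (S.7).

*Stability.* Let $h=\log(w/w_*)$ and $w_z=w_*e^{zh}$. The derivative of $\int hw_z\,g_{w_z}(s,s)\,ds$ in $z$ is
$$\int h^2w_z\,g_{w_z}(s,s)\,ds-n\iint(hw_z)(s)\,(hw_z)(s')\,g_{w_z}(s,s')^2\,ds\,ds'.$$
This is nonnegative, because $n\int w_z(s')g_{w_z}(s,s')^2ds'\le g_{w_z}(s,s)$. Therefore
$$\eta\int h(w-w_*)\le\int h\big[w\{\eta+g_w(s,s)\}-w_*\{\eta+g_{w_*}(s,s)\}\big]\,ds .$$
The right side is negligible by (S.7). So $\int(w-w_*)^2$ and $E\int|\chi_0-t^{1-\gamma}|$ are negligible. Adding the last site changes $E\int\chi_0$ by $O\{1/(n\eta)\}$.

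Finally, fix $A$ large and let $\eta$ be a small positive power of $\delta_n$. Lemma 5(a) extends the estimate to all smaller $\eta$. The limit is $g(u)=t(u,0)^{1-\gamma}$, where $ut+t^\gamma=1$. This gives $g(0)=1$ and $g'(0)=1-p$. ∎

## S.2 Technical Proofs

Let $\Pi$ be the orthogonal projection of $H$ onto the span of $\{\psi(s):s\in X\}$. Then $R=I-\Pi$ projects onto the space $\mathcal N$ of functions that vanish on $X$.

The working prediction error at $s$ is the linear functional of $Z$ that corresponds to $R\psi(s)$. Regressing it on the data shows that $\hat Z_0-\hat Z_\theta$ has covariance $\langle V\psi(s),V\psi(t)\rangle$, where $V=(\Pi\Sigma\Pi)^{-1/2}\Pi\Sigma R$ and the inverse is taken on the range of $\Pi$. Hence
$$e(\theta,X)=\operatorname{tr}(\Sigma RTR),\qquad e(\theta,X)-e_0(X)=\operatorname{tr}(VTV^*)\asymp\|\Pi\Sigma RT^{1/2}\|_2^2.\tag{S.8}$$
Also $\operatorname{tr}(RT)\asymp e_0(X)$, because each kernel dominates a multiple of the other.

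### S.2.1 Proof of Theorem 1

In Steps 1–3 we fix $\theta\in\Theta$ and use complex scalars. Let $j$ be a smooth input with $C_j\ne C_j^0$. Let $f_0$ be a unit eigenvector of the product of the other smooth $\Sigma_i$; it is omitted if $q=1$. Fix a unit vector $\varphi\in H_j$ that is smooth and supported in $(1/4,3/4)$, and put $f=f_0\otimes\varphi$.

*Step 1: the design detects many functions of the rough inputs.* Let $P_x$ project onto the first $m=\lfloor c_1n\rfloor$ eigenvectors $g_k$ of $T_x$. Choose a finite combination $f'$ of eigenvectors of $T_y$ with $\|f-f'\|\le1/4$. Then $T\succeq c(\varepsilon_m/m)\,P_x\otimes f'f'^*$, so
$$\sum_{k\le m}\|R(g_k\otimes f')\|^2\lesssim Am\,\varepsilon_n/\varepsilon_m .$$
Since $\varepsilon_n/\varepsilon_m\to c_1^{2\nu}$, we can fix $c_1$ so that the sum is at most $m/32$ for large $n$. The map $g\mapsto R(g\otimes f')$ then has norm at most $1/4$ on a subspace $\mathcal G$ of the range of $P_x$ with $\dim\mathcal G\ge m/2$. Consequently
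$$\|\Pi(g\otimes f)\|\ge\|g\|/2,\qquad g\in\mathcal G .\tag{S.9}$$

*Step 2: multiplication transfers (S.9) to many eigenspaces.* Take $l_0=\lceil5/c_1\rceil$ of the sets in Lemma 1(b). Let $E_l$ be the span of the eigenvectors of the $l$th set, and let $w_l\in E_l$ be a unit vector with no zero in $[1/4,3/4]$.

The function $\varphi/w_l$ is smooth and compactly supported. Multiplication by it, in the variable $s_j$, is therefore a bounded operator $M_l$ on $H$. It maps $\mathcal N$ into $\mathcal N$, so $\Pi M_l=\Pi M_l\Pi$. Since $M_l(g\otimes f_0\otimes w_l)=g\otimes f$, (S.9) gives
$$\|\Pi(g\otimes f_0\otimes w_l)\|^2\ge c_2\|g\|^2,\qquad g\in\mathcal G,\quad l\le l_0 .$$

Let $P_l$ project onto $(\operatorname{ran}P_x)\otimes f_0\otimes E_l$, and put $P=\sum_lP_l$. The block-diagonal operator $\sum_lP_l\Pi P_l$ has at least $l_0m/2\ge2n$ eigenvalues that are at least $c_2$. But $P\Pi P$ has rank at most $n$. By the Eckart–Young theorem,
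$$\Big\|P\Pi P-\sum_lP_l\Pi P_l\Big\|_2^2\ge c_2^2\,n.\tag{S.10}$$

*Step 3: the off-diagonal blocks force a loss.* The operator $\Sigma'=I\otimes\Sigma_y$ commutes with each $P_l$. Its spectra on different blocks are fixed disjoint finite sets. So (S.10) implies
$$\|P(\Pi\Sigma'-\Sigma'\Pi)P\|_2\gtrsim\sqrt n .$$
By (S.2) for the rough block, $\|(\Sigma-\Sigma')P\|_2=o(\sqrt n)$. Since $\Pi\Sigma-\Sigma\Pi=\Pi\Sigma R-R\Sigma\Pi$, we obtain $\|\Pi\Sigma RP\|_2\gtrsim\sqrt n$.

Let $P'=P_x\otimes P_y$, where $P_y$ is a spectral projection of $T_y$ of large fixed rank. We can make $\|(I-P')P\|_2/\sqrt n$ as small as we wish, so $\|VP'\|_2\gtrsim\sqrt n$.

The operator $VP'$ has bounded norm and rank at most $n$. It therefore has at least $c_3n$ singular values bounded away from zero. Also $T\succeq c(\varepsilon_n/n)P'$. Hence the covariance operator of $\hat Z_\theta-\hat Z_0$ on $L^2(\mathcal D)$ has at least $c_3n$ eigenvalues above $c_4\varepsilon_n/n$.

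*Step 4: estimated parameters.* Write $\|\cdot\|_{(0)}$ for the Hilbert norm of the true kernel. Then $\|\hat Z_0\|_{(0)}^2$ is chi-squared with $n$ degrees of freedom, and $\hat Z_\theta=\Pi_\theta\hat Z_0$.

For any $h\in H$, the function $h'=(\Pi_{\theta'}-\Pi_\theta)h$ lies in $\mathcal N$ and satisfies
$$\|h'\|_{\theta'}^2=\langle\Pi_\theta h,h'\rangle_\theta-\langle\Pi_\theta h,h'\rangle_{\theta'} .$$
By Lemma 1(a), $\|\Pi_{\theta'}-\Pi_\theta\|\le\delta$ for all designs once $\theta'$ is close enough to $\theta$.

The embedding of $(\mathcal N,\|\cdot\|_{(0)})$ in $L^2$ has squared Hilbert–Schmidt norm $e_0(X)\le A\varepsilon_n$. Let $Y$ be the projection in $L^2$ that removes its first $\lfloor c_3n/2\rfloor$ left singular vectors. Then $\|Yh'\|_{L^2}^2\lesssim(\varepsilon_n/n)\|h'\|_{(0)}^2$ on $\mathcal N$.

By Step 3, eigenvalue interlacing and the law of large numbers, the following hold with probability tending to one, uniformly over the admissible designs:
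$$\|Y(\hat Z_\theta-\hat Z_0)\|_{L^2}^2\ge c_3c_4\varepsilon_n/4,\qquad\sup_{\theta'\text{ near }\theta}\|Y(\hat Z_{\theta'}-\hat Z_\theta)\|_{L^2}^2\lesssim\delta^2\varepsilon_n .$$
Choose $\delta$ small, and cover $\Theta$ by finitely many such neighborhoods. Then $\inf_{\theta\in\Theta}\int(\hat Z_\theta-\hat Z_0)^2\ge c\varepsilon_n$ with probability tending to one.

Since $\hat Z_0$ is the conditional mean of $Z$,
$$E\int(Z-\hat Z_{\hat\theta})^2=e_0(X)+E\int(\hat Z_{\hat\theta}-\hat Z_0)^2\ge\{1+c/(2A)\}\,e_0(X)$$
for large $n$. ∎

*Proof of Corollary 1.* Lemma 4 gives $\inf_Xe_0(X)\lesssim\varepsilon_n$. Apply Theorem 1 to the designs for which $e_0(X)$ is at most twice this infimum. Every other design already loses a factor of two. ∎

*Proof of Remark 2.* On a grid, $\Pi=\bigotimes_i\Pi_i$. Telescoping $I-\Pi$ gives
$$\|\Pi\Sigma RT^{1/2}\|_2^2\lesssim\sum_i\|B_iR_i\|^2\operatorname{tr}(R_iT_i),$$
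while $\operatorname{tr}(RT)\gtrsim\max_i\operatorname{tr}(R_iT_i)$. Since $R_i\to0$ strongly and $B_i$ is compact, $\|B_iR_i\|\to0$. Now use (S.8). ∎

### S.2.2 Proof of Theorem 2

By Lemmas 2 and 4, $e_0(X)\gtrsim\varepsilon_n$ for every design and $Ee_0(X)\lesssim\varepsilon_n$. If a smooth factor is wrong, Markov's inequality shows that Theorem 1 applies, for a suitable $A$, with probability at least $1/2$. Hence $\liminf\rho_n>1$.

For the converse, put $B_x=\Sigma_x\otimes I-I$. We show that for every working model
$$E\|B_xR\bar T^{1/2}\|_2^2=o(n).\tag{S.11}$$
If $\Sigma_y=I$, then $\Pi\Sigma R=\Pi B_xR$, so (S.8) and (S.11) complete the proof.

For $t<1$ let $P_t=1_{\{\bar T\le t\}}$. Lemma 2 gives $\operatorname{tr}(\bar TP_t)\lesssim nt^c$. Moreover,
$$\Pi\preceq(R_{\eta,0}-R_{0,0})+\eta^{-1}\sum a_ia_i^*,$$
so Lemma 5(a) gives $E\|P_t\Pi\|_2^2\lesssim n(\eta^c+t^c/\eta)$. By (S.2), $\|B_x(I-P_t)\|_2^2=o(n)$ for fixed $t$. Letting $n\to\infty$, then $t\to0$, then $\eta\to0$, we obtain $E\|B_x\Pi\|_2^2=o(n)$.

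Now split the spectrum of $\bar T$ in (S.11) at $t$ and $1/t$. The outer parts contribute $O(nt^c)$, by the trace bound above and (S.6). The middle part is at most
$$2t^{-1}\{\|B_x(I-P_t)\|_2^2+E\|B_x\Pi\|_2^2\}=o(n).$$
This proves (S.11). ∎

### S.2.3 Proof of Theorem 3

*Step 1: the fixed point.* Let $k$ be a regular kernel on the smooth block. The right side of (2) is
$$\mathcal F_k(S)(y)=c_\gamma\int_0^\infty\min_g\Big\{\int g^2S+t^{-1}\Big\|\psi(y)-\int g\psi\Big\|^2\Big\}\,t^{\gamma-1}dt,\tag{S.12}$$
because the minimum equals $\langle\psi(y),(T_S+t)^{-1}\psi(y)\rangle$. By Lemma 2, this minimum is $O\{\min(t^{-\gamma'},t^{-1})\}$ for some $\gamma'<\gamma$. So $\mathcal F_k(S)$ is continuous and positive.

The map $\mathcal F_k$ is increasing and homogeneous of degree $1-\gamma$. It is therefore a contraction in the metric $\sup|\log(S/S')|$, and has a unique fixed point $S_k$. By (S.12), $S_k$ is increasing and homogeneous of degree one in $k$.

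*Step 2: the kriging variance.* Let $(\lambda_a,\phi_a)$ be the $L^2$-normalized eigenpairs of $\tilde k(y,y')=k(y,y')/\sqrt{S_k(y)S_k(y')}$. Equation (2) says that $\sum_a\lambda_a^\gamma\phi_a(y)^2=1$.

Let $k_x$ be the working rough block. For the kernel $k_x\otimes\tilde k$, Lemma 3 and dominated convergence give
$$\frac{\ell_\tau(x,y)}{N_r(\tau)}=\sum_a\phi_a(y)^2\,\frac{\ell^{(x)}_{\tau/\lambda_a}(x)}{N_r(\tau)}\to1\quad\text{in }L^1 .$$
So Lemma 6 applies. Dividing a field by $\sqrt{S_k}$ divides its kriging variance by $S_k$. Hence the expected integrated kriging variance under $k_x\otimes k$ is $\sigma\{\int S_k+o(1)\}$. In particular, $Ee_0(X)/\sigma\to\int S_0$.

*Step 3: differentiation.* Now let $k$ and $k^0$ be the working and true smooth blocks. For small $|\epsilon|$, the kernel $k+\epsilon k^0$ is regular. By Step 1 its fixed point is $S(1+h)$ with $\sup|h|=O(|\epsilon|)$.

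The quadratic form minimized in (S.12) changes by a relative amount $O(|\epsilon|)$. Its new minimum therefore equals its value at the old minimizer, up to a relative error $O(\epsilon^2)$. The old minimizer is
$$g(y')=\langle\psi(y'),(T_S+t)^{-1}\psi(y)\rangle/S(y'),$$
and its residual is $t(T_S+t)^{-1}\psi(y)$. Substitution gives
$$h=\epsilon b+\mathcal Kh+O(\epsilon^2).$$
Homogeneity gives $\int\mathcal K(y,y')\,dy'=1-\gamma<1$. Hence $\int S_{k+\epsilon k^0}$ has derivative $\int S(I-\mathcal K)^{-1}b$ at $\epsilon=0$.

Let $\sigma f_n(\epsilon)$ be the expected integrated kriging variance under $k_x\otimes(k+\epsilon k^0)$. Let $\sigma m_n$ be the expected error of the working predictor under $k_x\otimes k^0$. Using the working weights under the perturbed kernel shows that
$$f_n(\epsilon)\le f_n(0)+\epsilon m_n$$
for both signs of $\epsilon$. By Step 2, $m_n$ converges to the derivative just computed. Finally, (S.8) and (S.11) give $Ee(\theta,X)/\sigma-m_n\to0$. This proves (a).

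*Step 4: tensor powers.* For $\lambda/\mu=e^{2z}$,
$$c_\gamma\int_0^\infty\frac{t^\gamma\,dt}{(\lambda+t)(\mu+t)}=(\lambda\mu)^{(\gamma-1)/2}\,\frac{\sinh\gamma z}{\sinh z},$$
$$c_\gamma\int_0^\infty\frac{t^{\gamma-1}\,dt}{(\lambda+t)(\mu+t)}=(\lambda\mu)^{\gamma/2-1}\,\frac{\sinh(1-\gamma)z}{\sinh z}.$$
For $0<a<1$, the function $\sinh(az)/(a\sinh z)$ is a characteristic function (Bhatia, 2007, Chapter 5). Expand in the eigenbasis of $T_S$. There are real random variables $\xi$ and $\xi'$, with laws depending only on $\gamma$, such that $b=\gamma Eb_\xi$ and $\mathcal K=(1-\gamma)E\mathcal K_{\xi'}$, where
$$b_\xi(y)=\|\Sigma_y^{1/2}T_S^{(\gamma-1)/2+i\xi}\tilde\psi(y)\|^2,\qquad\mathcal K_{\xi'}(y,y')=\Big|\sum_a\lambda_a^{\gamma/2+i\xi'}\phi_a(y)\phi_a(y')\Big|^2 .$$
The passage from finite sums is justified by $\sum_a\lambda_a^\gamma\phi_a(y)^2=1$. The last series converges in $L^2(dy')$.

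Let $J$ be geometric with $P(J=j)=\gamma(1-\gamma)^j$, and take $J,\xi,\xi'_1,\xi'_2,\dots$ independent. The Neumann series in (a) gives
$$\rho=EY,\qquad Y=\int S\,\mathcal K_{\xi_1'}\cdots\mathcal K_{\xi_J'}b_\xi\Big/\int S_0\ \ge0 .$$
For $q$ identical inputs, $S$, $S_0$, $b_\xi$ and $\mathcal K_{\xi'}$ are the tensor powers of their one-input versions. So $\rho^{(q)}=EY^q$, with $Y$ the variable for one input. Jensen's inequality gives $\rho^{(q)}\ge(\rho^{(1)})^q$, and $\rho^{(1)}>1$ by Theorem 2. ∎

### S.2.4 Proof of Theorem 4

Write $\mathfrak t(\cdot)=n^{-1}E\operatorname{tr}(\cdot)$. By Lemma 3, Lemma 6 applies to both models with $\delta_n\asymp1/L$. In particular $Ee_0(X)\sim\sigma$.

*Step 1: reduction.* Write $B=\Sigma-I=\Lambda J\Lambda$, where $\Lambda=|B|^{1/2}$ and $J$ is the sign of $B$. For $0\preceq A\preceq I$ put
$$M(A)=BA(I+BA)^{-1}B=\Lambda W(A)\Lambda,\qquad W(A)=J-(I+J\Lambda A\Lambda)^{-1}J .$$
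The inverses are uniformly bounded, since $I+A^{1/2}BA^{1/2}\succeq cI$. Hence
$$\|W(A)-W(A')\|_2\lesssim\|\Lambda(A-A')\Lambda\|_2.\tag{S.13}$$
By (S.8),
$$\sigma^{-1}E\{e(\theta,X)-e_0(X)\}=\mathfrak t\{M(I-R)\,R\bar TR\}.\tag{S.14}$$

Let $\eta=L^{-K}$. By (S.13), Lemma 4 and Lemma 5(a), replacing $R$ by $R_{\eta,0}$ changes the right side by $O(\eta^c)$. We fix $K$ so that this is $o(1/L)$, and from now on take $R=R_{\eta,0}$.

Below, $\chi_j$ is computed from $R_-$ at the last site. All moments of $\zeta$ and $\chi_j$ are bounded. The inequalities $1-z\le(1+z)^{-1}\le1-z+z^2$ show that the value of $\chi_0$ at parameter $u$ differs from $\chi_0-u\chi_1$ by at most $u^2\chi_2$. Apply Lemma 6 with $u=0$ and with $u$ a small negative power of $L$. Interpolating with the moment bounds gives
$$E(\zeta-1)^2+E\{\zeta^2\chi_1-(p-1)\}^2\lesssim L^{-c}.\tag{S.15}$$

*Step 2: the perturbation affects only a fraction $1/L$ of the variance.* We claim that
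$$\sup_s\big(\|\Lambda Ga_s\|^2+\|\Lambda QGa_s\|^2\big)\lesssim1/L.\tag{S.16}$$
The $B_i$ commute as operators on $H$, so $|B|\preceq C\sum_i|B_i|$. Expand in the eigenpairs $(\lambda',\phi')$ of the inputs other than $i$. By Lemma 1(c) and Lemma 2, the $i$th contribution is at most a constant times
$$\sigma^{-1}\sum\lambda'\phi'^2\min\{1,(\kappa/\lambda')^{1-\gamma+c}\}.$$
Lemma 2 also gives $\sum_{\tau\le\lambda'<2\tau}\phi'^2\lesssim\tau^{-\gamma}\log^{d-2}(e+1/\tau)$. Summing over dyadic $\tau$ yields the bound $\sigma^{-1}\kappa^{1-\gamma}L^{d-2}\asymp1/L$.

*Step 3: a leave-one-out identity.* Let $F$ be an operator-valued function of $R$, and let $F_-$ be its value at $R_-$. The resolvent identity, (S.5) and exchangeability give
$$\mathfrak t\{(G-R)F\}=E(\zeta-1)\langle v,F_-Ga\rangle+E\zeta\langle v,(F-F_-)Ga\rangle-\mathfrak t\{Q(RF-R_-F_-)\}.\tag{S.17}$$

Each normalized trace used below changes by $O(1/n)$ when $R$ is replaced by $R_-$. To see this, substitute $R=R_--\zeta vv^*$ and use $\|(R_-\bar T)^jv\|^2\le\chi_{2j}$. Each resulting term is bounded by $1/n$ times a product of powers of $\zeta$ and the $\chi_j$. In particular, the last term of (S.17) is $O(1/n)$.

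For $k\ge1$ put $m_k=\mathfrak t\{\Lambda R(\bar TR)^k\Lambda\}$. Then $m_k\lesssim1$ by Lemma 4, and
$$E\|\Lambda(R_-\bar T)^jv\|^2=m_{2j+1}+O(1/n).$$

Take $F=(\bar TR)^k\Lambda^2$ in (S.17). The left side equals $\mathfrak t\{\Lambda G(\bar TR)^k\Lambda\}-m_k$, and the first of these terms is $O\{(m_{2k-1}/L)^{1/2}\}$ by (S.16). The expectations on the right are sums of terms $E\,Y\langle\Lambda(R_-\bar T)^jv,\Lambda Ga\rangle$ with $j\le k$ and $EY^2\lesssim1$. Hence
$$m_k\lesssim L^{-1/2}\sum_{j\le k}m_{2j+1}^{1/2}+n^{-1/2}.$$
So if $m_k\lesssim_kL^{-z}$ for all $k$, the same holds with $(1+z)/2$ in place of $z$. Starting from $z=0$, we obtain
$$m_k\lesssim L^{-1+\epsilon}\quad\text{for all }k\ge1,\ \epsilon>0.\tag{S.18}$$

*Step 4: replacing $I-R$ by $Q$.* Let $\Delta=\Lambda(G-R)\Lambda$ and take $F=\Lambda\Delta\Lambda$. Since $\|\Delta\|\lesssim1$, (S.15)–(S.18) give
$$\mathfrak t(\Delta^2)\lesssim L^{-1/2}E\big(|\zeta-1|\,\|\Lambda v\|+\zeta^2\|\Lambda v\|^3\big)+1/n\lesssim L^{-1-c}.$$
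For the cubic term we used Hölder's inequality in the form $E\zeta^2\|\Lambda v\|^3\lesssim(E\|\Lambda v\|^2)^{3/4}$.

Also $\mathfrak t\{(\Lambda R\bar TR\Lambda)^2\}\lesssim m_2$. By (S.13) and the Cauchy–Schwarz inequality, we may replace $M(I-R)$ in (S.14) by the deterministic operator $M=M(Q)$, at a cost of $o(1/L)$.

*Step 5: the factor $p$.* Take $F=\bar TRM$ in (S.17). By (S.15), (S.16) and (S.18), the first term on the right is $o(1/L)$, and the second is
$$-E\zeta^2\chi_1\langle v,MGa\rangle=-(p-1)\,\mathfrak t(QRM)+o(1/L).$$
The left side is $\mathfrak t(QRM)-\mathfrak t(R\bar TRM)$. Hence $\mathfrak t(R\bar TRM)=p\,\mathfrak t(QRM)+o(1/L)$.

Taking $F=MQ$ gives $\mathfrak t(QRM)=\mathfrak t(QGM)+o(1/L)$ in the same way. Therefore
$$\sigma^{-1}E\{e(\theta,X)-e_0(X)\}=\frac pn\operatorname{tr}\{M(Q)QG\}+o(1/L).\tag{S.19}$$

*Step 6: evaluating the trace.* We have
$$\operatorname{tr}\{M(Q)QG\}=\|(I+Q^{1/2}BQ^{1/2})^{-1/2}Q^{1/2}B(QG)^{1/2}\|_2^2 .$$
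The trace in (3), which we denote by $g_i(t)$, has the same form. It is therefore nonnegative. Since $T_i$ is injective, it vanishes only if $B_i=0$. If $(\lambda_k,e_k)$ are the eigenpairs of $T_i$, the same form gives $D_i\lesssim\sum_k\|B_ie_k\|^2\lambda_k^\gamma<\infty$.

For any Hilbert–Schmidt operator $Y$ on $H_i$, Lemma 2 gives $\|(Y\otimes I)Q^{1/2}\|_2^2\lesssim\|Y\|_2^2\,n/L$. Compress each $B_i$ to the span of $e_1,\dots,e_{K'}$. This changes $(L/n)\operatorname{tr}\{M(Q)QG\}$ and $D_i$ by amounts that tend to zero as $K'\to\infty$, uniformly in $n$. It therefore suffices to treat the compressed operators.

Decompose $H$ according to the set of inputs whose eigenvector index is at most $K'$. Each piece is invariant under $B$ and $Q$.

- If the set is empty, then $B=0$ on the piece.
- If it has at least two elements, the trace of $Q$ on the piece is $o(n/L)$.
- If it is $\{i\}$, the piece contributes $\sum g_i(\kappa/\lambda')$. The sum is over the eigenvalues of the other inputs with all indices above $K'$.

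In the last case $g_i$ is continuous and $O\{\min(t,1/t)\}$. Lemma 3 gives $\sum\lambda'/(\lambda'+\tau)\sim N_{d-1}(\tau)$. Karamata's Tauberian theorem for Stieltjes transforms (Bingham et al., 1989, Theorem 1.7.4) turns this into
$$\#\{\lambda'>\tau\}\sim(c_\gamma/\gamma)\,N_{d-1}(\tau).$$
It follows that $\sum g_i(\kappa/\lambda')=\{c_\gamma D_i+o(1)\}N_{d-1}(\kappa)$.

Finally, $N_{d-1}(\kappa)/n\sim(d-1)\pi/L$. Substituting in (S.19) and using $Ee_0(X)\sim\sigma$ gives
$$(\rho_n-1)L\to(d-1)\,p\sin(\pi\gamma)\sum_{i=1}^dD_i .\qquad∎$$
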